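\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Ad}{\mathcal{A}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\title{A classification of the angles in the equiangular Schur form\\ of a positive definite matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Call $\alpha$ admissible for a real symmetric matrix $A$ if $A=SDS^T$, where $D$ is real diagonal and the columns of $S$ form a basis of unit vectors with mutual inner products $\alpha$. In this paper we determine which subsets of $[0,1)$ occur as the set of nonnegative admissible values of a positive definite matrix of some order $n\ge2$. They are the finite sets containing $0$, and the finite unions of compact intervals and points containing some interval $[0,\varepsilon]$ with $\varepsilon>0$. For injective positive trace class operators in infinite dimension, they are all compact sets containing $0$. A nonsingular symmetric matrix with $\sigma$ simple and $\rho\ge1$ repeated eigenvalues has at most $\lfloor\sigma/\rho\rfloor$ nonzero admissible values, and this bound is attained for every list of multiplicities. We also find the exact interval of values that are admissible for all positive definite matrices of order $n$ whose consecutive eigenvalues have ratio at least $q>1$.
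\end{abstract}

\section{Introduction}\label{intro}

The symmetric Schur form writes a real symmetric matrix as $QDQ^T$, where the columns of $Q$ meet at right angles. Sadeghi and Rivaz \cite{SR} replaced the right angle by an angle with cosine $\alpha$. They proved that a symmetric matrix with distinct eigenvalues has such a factorization for $\alpha$ near zero \cite[Theorem 3.5]{SR}. They also found one nonzero $\alpha$ for definite matrices of order $n$ with an eigenvalue of multiplicity $n-1$ \cite[Lemma 3.4]{SR}, and stated that the multiplicities $2,\ldots,n-2$ exclude the factorization of a nonsingular matrix \cite[Lemma 3.12]{SR}.

Our aim is to find how far these results can be improved. For positive definite matrices we give the largest neighborhood of zero that a lower bound on the eigenvalue ratios guarantees (Theorem \ref{mesh}). One might hope that the set of all possible $\alpha$ is an interval. Our main result, Theorem \ref{main}, shows that, when the order is free, its nonnegative part can be any finite union of compact subintervals of $[0,1)$ that contains a right neighborhood of zero. In infinite dimension it can even be a Cantor set (Theorem \ref{operator}). The statement on the multiplicities $2,\ldots,n-2$ is false, and Theorem \ref{mult} replaces it by an exact count.

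The factorization is an instance of the multiplicative inverse eigenvalue problem. That problem is solvable over $\mathbb C$ when the principal minors are nonzero \cite{Friedland}, and sufficient conditions for a real solution go back to Hadeler \cite{Hadeler} and de Oliveira \cite{Oliveira}. Rojo and Soto \cite{Rojo} reduced a particular instance to the roots of one polynomial and gave necessary conditions for a real solution. The operator $L_t$ below is diagonal in the monomial basis, and the effect of such operators on the ratios of consecutive roots is studied in \cite{KSV}. Here we need the inverse of $L_t$, which does not preserve real roots. We know of no earlier description of the sets of angles that can occur.

All matrices are real, $n\ge2$, and $\mathbf 1$ is the vector of ones. For $\alpha\in(\frac{-1}{n-1},1)$ let $G_\alpha=(1-\alpha)I+\alpha\mathbf 1\mathbf 1^T$, and let $EM^n_\alpha$ be the set of $n\times n$ matrices $S$ with $S^TS=G_\alpha$. We call $\alpha$ \emph{admissible} for $A$ if $A=SDS^T$ for some $S\in EM^n_\alpha$ and some diagonal $D$. The set of admissible values is $\Ad(A)$, and $\Ad^+(A)=\Ad(A)\cap[0,1)$. We use two more coordinates for the angle,
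\begin{equation}
t=\frac{\alpha}{1-\alpha}\in\Big(-\frac1n,\infty\Big),\qquad a=\frac1t\in\Omega_n:=\mathbb R\setminus[-n,0]\quad(\alpha\ne0),
\end{equation}
and call $t$ or $a$ admissible when $\alpha$ is. Put $\vartheta=z\frac{d}{dz}$ and $L_t=1+t\vartheta$. For a polynomial $P=\sum_{j=0}^np_jz^j$ we write
\begin{equation}\label{H}
H_t=L_t^{-1}P=\sum_j\frac{p_j}{1+jt}\,z^j .
\end{equation}
The next criterion comes from the proof of \cite[Theorem 3.5]{SR}.

\begin{proposition}\label{crit}
Let $A$ be symmetric and $P(z)=\det(I-zA)$. Then $\alpha\in\Ad(A)$ if and only if all roots of $H_t$ are real.
\end{proposition}
\begin{proof}
Every principal minor of order $j$ of $G_\alpha$ equals $(1-\alpha)^j(1+jt)$. So for $S\in EM^n_\alpha$ and $D=\diag(d_i)$,
\begin{equation}\label{det}
\det(I-zSDS^T)=\det(I-zDG_\alpha)=L_t\prod_i\big(1-(1-\alpha)d_iz\big).
\end{equation}
This proves necessity. If $H_t$ has only real roots, we choose real $d_i$ for which the last product is $H_t$. Then $A$ and $SDS^T$ have the same eigenvalues, so $A=(QS)D(QS)^T$ with $Q$ orthogonal, and $QS\in EM^n_\alpha$.
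\end{proof}

In section \ref{sectest} we turn this criterion into $n$ polynomial inequalities in the angle and find the guaranteed neighborhood of zero. Section \ref{secmult} treats repeated eigenvalues. Section \ref{secmain} contains the classification, and section \ref{secop} its version for operators. The first part of the following lemma rests on \cite[Corollary 2.8]{SR}. It shows that the negative part of $\Ad(A)$ is described by $\Ad^+(A^{-1})$.

\begin{lemma}\label{dual}
Let $A$ be positive definite. Then $a\in\Omega_n$ is admissible for $A$ if and only if $-n-a$ is admissible for $A^{-1}$. Moreover, every $\alpha\in\Ad(A)$ satisfies
\begin{equation}\label{trace}
\alpha^2\le\tr(A^2)/(\tr A)^2<1 .
\end{equation}
\end{lemma}
\begin{proof}
If $A=SDS^T$, then $A^{-1}=S^{-T}D^{-1}S^{-1}$. The Gram matrix of $S^{-T}$ is $G_\alpha^{-1}$. This is a positive multiple of $I+t'\mathbf 1\mathbf 1^T$ with $t'=-t/(1+nt)$, and $1/t'=-n-a$. Rescaling $S^{-T}$ gives the first claim. Next, the $d_i$ are positive, so $\tr(A^2)=\sum_{i,j}d_id_j(s_i^Ts_j)^2\ge\alpha^2(\tr A)^2$, where the $s_i$ are the columns of $S$.
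\end{proof}

\section{A test for the admissible angles}\label{sectest}

\begin{definition}
Let $P=\sum_jp_jz^j$ have degree $n\ge1$, and let $\zeta>0$ be a simple root. The \emph{test polynomial} $T_{P,\zeta}$ is defined by
\begin{equation}\label{T}
\frac{T_{P,\zeta}(a)}{a(a+1)\cdots(a+n)}=-\frac1{\zeta P'(\zeta)}\sum_{j=0}^n\frac{p_j\zeta^j}{a+j}.
\end{equation}
\end{definition}

The right side is $a^{-2}+O(a^{-3})$ at infinity, so $T_{P,\zeta}$ is monic of degree $n-1$. It is unchanged when $P(z)$ and $\zeta$ are replaced by $cP(\kappa z)$ and $\zeta/\kappa$, where $c\ne0$ and $\kappa>0$. Since $H_t(\zeta)+t\zeta H_t'(\zeta)=P(\zeta)=0$, we have
\begin{equation}\label{W}
W_\zeta(t):=\frac{H_t'(\zeta)}{P'(\zeta)}=\frac{t^{n-1}T_{P,\zeta}(1/t)}{(1+t)(1+2t)\cdots(1+nt)} .
\end{equation}
If all roots of $P$ are simple and positive, then partial fractions and the leading coefficients give
\begin{equation}\label{sum}
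\frac{H_t'(z)}{P(z)}=\sum_\zeta\frac{W_\zeta(t)}{z-\zeta},\qquad\sum_\zeta W_\zeta(t)=\frac n{1+nt}.
\end{equation}
The next lemma is a form of the familiar positivity of the weights in the secular equation of a rank-one modification \cite{Golub}.

\begin{lemma}\label{test}
Let $P$ have degree $n\ge1$ and only simple positive roots, and let $a=1/t\in\Omega_n$. All roots of $H_t$ are real if and only if $a^{n-1}T_{P,\zeta}(a)\ge0$ for every root $\zeta$ of $P$.
\end{lemma}
\begin{proof}
We may assume $P(0)=1$. By \eqref{W}, the condition says that all $W_\zeta(t)\ge0$. Suppose that it holds and that $z$ is a nonreal root of $H_t$. From $P=H_t+tzH_t'$ and \eqref{sum} we get $\sum_\zeta W_\zeta\,z/(z-\zeta)=1/t$. The imaginary part of the left side is $-\operatorname{Im}z\sum_\zeta W_\zeta\,\zeta/|z-\zeta|^2$. This is nonzero because the $W_\zeta$ have a positive sum, a contradiction.

Conversely, let $H_t=\prod_i(1-\mu_iz)$ with real $\mu_i$. Its coefficients alternate in sign, so all $\mu_i>0$. If $H_t(\zeta)=0$, then $H_t'(\zeta)=0$ and $W_\zeta=0$. Otherwise we differentiate $P/H_t=1-t\sum_i\mu_iz/(1-\mu_iz)$ at $\zeta$ and use $H_t(\zeta)=-t\zeta H_t'(\zeta)$. This gives
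\[
\frac1{W_\zeta}=t^2\zeta\sum_i\frac{\mu_i}{(1-\mu_i\zeta)^2}>0.\qedhere
\]
\end{proof}

\begin{example}
For $A=\diag(1,2,3)$ the test polynomials are $a^2-2a+3$, $a^2+a-24$ and $a^2+10a+27$. Only the second has real roots, and
$\Ad(A)=\big[\frac{-2}{\sqrt{97}-1},\frac2{\sqrt{97}+1}\big]$. The right endpoint is the number $0.1843\ldots$ computed in \cite[Example 3.8]{SR}. \hfill$\lozenge$
\end{example}

We now show that the geometric progression is the worst spectrum with a given lower bound on the ratios. For $q>1$ and $a>0$ put
\[
\omega(w)=\prod_{j=1}^{n-1}(q^j-w),\qquad\Phi(a)=\int_0^qw^{a-1}(w-1)\,\omega(w)\,dw .
\]
Since $(w-1)\log w\ge0$, the function $\Phi$ is strictly increasing. It tends to $-\infty$ as $a\to0$ and to $+\infty$ as $a\to\infty$. Let $a_*=a_*(n,q)$ be its zero.

\begin{theorem}\label{mesh}
Let $q>1$. A number $\alpha$ is admissible for every positive definite matrix of order $n$ whose consecutive eigenvalues have ratio at least $q$ if and only if
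\begin{equation}\label{interval}
\frac{-1}{a_*+n-1}\le\alpha\le\frac1{a_*+1}.
\end{equation}
This interval equals $\Ad(\diag(1,q,\ldots,q^{n-1}))$. Moreover,
\begin{equation}\label{bounds}
\Lambda-\frac12<a_*<\Lambda+\frac3{\log q},\qquad\text{where }\Lambda=\sum_{j=1}^{n-1}\frac1{q^j-1}.
\end{equation}
\end{theorem}
\begin{proof}
Inversion preserves the class of matrices, and it preserves the geometric spectrum up to scale. By Lemma \ref{dual} it is enough to consider $a>0$. Let $z_1<\cdots<z_n$ be the roots of $P(z)=\det(I-zA)$, and let $z_0=0$. By \eqref{T} and Lemma \ref{test}, $a$ is admissible if and only if
\[
F_k:=(-1)^{k-1}\int_0^{z_k}w^{a-1}P(w)\,dw\ge0\qquad(k=1,\ldots,n).
\]
If $z_j=q^{j-1}$, then $F_2$ is a positive multiple of $\Phi(a)$. So $a\ge a_*$ is necessary for the geometric spectrum.

Now let $a\ge a_*$ and $z_{j+1}\ge qz_j$ for all $j$. As $F_0=0$ and $F_1>0$, it suffices to prove $F_k\ge F_{k-2}$ for $k\ge2$. We rescale so that $z_k=q$. Then $z_{k-1}\le1$ and $z_{k+j-1}\ge q^j$ for $j\geq 1$. Define $\psi=0$ on $(0,z_{k-2}]$, and on $(z_{k-2},q)$ put
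\[
\psi(w)=\prod_{j=1}^{k-2}(w-z_j)\prod_{j=1}^{n-k+1}\frac{z_{k+j-1}-w}{q^j-w}\prod_{j=n-k+2}^{n-1}\frac1{q^j-w}.
\]
All factors are nonnegative and nondecreasing. Hence $(w-z_{k-1})\psi(w)\ge(w-1)\psi(w)\ge(w-1)\psi(1)$ on $(0,q)$. With $c=1/(z_1\cdots z_n)$ we obtain
\[
F_k-F_{k-2}=c\int_0^qw^{a-1}(w-z_{k-1})\psi(w)\omega(w)\,dw\ge c\,\psi(1)\Phi(a)\ge0 .
\]

To prove \eqref{bounds}, let $\ell=\log q$ and write $\omega(e^x)=\omega(1)e^{-\Lambda x-r(x)}$ for $x<\ell$. Then $r(0)=r'(0)=0$, and $r''(x)=\sum_j\big(2\sinh\frac{j\ell-x}2\big)^{-2}$ is positive and increasing. So $r\ge0$, and $r(x)\ge r(-x)$ for $0\le x<\ell$. With $\gamma=a-\Lambda$,
\[
\Phi(a)=\omega(1)\int_{-\infty}^{\ell}e^{\gamma x-r(x)}(e^x-1)\,dx .
\]
If $\gamma\le-\frac12$, the values of the integrand at $x$ and $-x$ have a nonpositive sum for $0<x<\ell$, so $\Phi(a)<0$. Let $\gamma=3/\ell$. The integral over $x<0$ is at least $-\int_0^\infty xe^{-\gamma x}dx=-\ell^2/9$. On $[0,\ell/2]$ we have $r''\le\ell^{-2}\sum_j(j-\frac12)^{-2}<5\ell^{-2}$, and therefore $r(x)\le\gamma x$. So the integral over $x>0$ is at least $\int_0^{\ell/2}x\,dx=\ell^2/8$, and $\Phi(a)>0$.
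\end{proof}

For fixed $q$, the right endpoint in \eqref{interval} is thus bounded below independently of $n$. If $q=1+\delta$, with $\delta\to0$ and $n\to\infty$, then \eqref{bounds} shows that it is asymptotic to $\delta/\log\min\{n,1/\delta\}$.

\section{Matrices with repeated eigenvalues}\label{secmult}

For $t\ne0$ the operator $L_t$ lowers the multiplicity of every nonzero root by exactly one. This leads to an exact count of the angles.

\begin{theorem}\label{mult}
Let $A$ be a nonsingular symmetric matrix of order $n$ with $\sigma$ simple eigenvalues and $\rho\ge1$ distinct repeated eigenvalues, of multiplicities $m_1,\ldots,m_\rho$. Then $\Ad(A)$ has at most $\lfloor\sigma/\rho\rfloor$ nonzero elements.

Conversely, for every such list of multiplicities and every set $F$ of $\lfloor\sigma/\rho\rfloor$ nonzero numbers in $(\frac{-1}{n-1},1)$, there is a positive definite $A$ with these multiplicities and $\Ad(A)=F\cup\{0\}$.
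\end{theorem}
\begin{proof}
Let $P(z)=\det(I-zA)$, and let $\lambda=1/\zeta$ be an eigenvalue of multiplicity $m\ge2$. If $A=SDS^T$ with $S\in EM^n_\alpha$, then $DG_\alpha=S^{-1}AS$ has an eigenspace of dimension $m$ at $\lambda$. It contains a vector $x\ne0$ with $\mathbf 1^Tx=0$, and then $(1-\alpha)Dx=\lambda x$. By \eqref{det}, $H_t(\zeta)=0$.

Let $t_1,\ldots,t_r$ be distinct nonzero admissible values, $r\geq1$, and put $R=(L_{t_1}\cdots L_{t_r})^{-1}P$. Then $H_{t_i}=\phi_i(\vartheta)R$, where $\phi_i(x)=\prod_{l\ne i}(1+t_lx)$. The $\phi_i$ form a basis of the polynomials of degree less than $r$. Hence $(\vartheta^jR)(\zeta)=0$ for $j<r$, so $\zeta$ is a root of $R$ of multiplicity at least $r$. Applying the $r$ operators shows that this multiplicity is exactly $m+r$. Since $\deg R=n$,
\[
\sum_{j=1}^\rho(m_j+r)\le n=\sigma+\sum_{j=1}^\rho m_j,\qquad\text{that is,}\qquad r\rho\le\sigma .
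\]

For the converse, first let $R$ be any polynomial of degree $n$ with only positive roots, and let $a=1/t\in\Omega_n$. We have $L_tR=tz^{1-a}(z^aR)'$ on $(0,\infty)$. The function $z^aR$ tends to zero at $0$ if $a>0$, and at $\infty$ if $a<-n$. By Rolle's theorem, $L_tR$ has as many new positive roots as $R$ has distinct roots. Counting degrees, all roots of $L_tR$ are positive and the new ones are simple.

Now put $r=\lfloor\sigma/\rho\rfloor$, and let $t_1,\ldots,t_r$ correspond to $F$. Choose $R$ with $R(0)=1$, with positive roots of multiplicities $m_1+r,\ldots,m_\rho+r$, and with $\sigma-r\rho$ further simple positive roots. Then $P=L_{t_1}\cdots L_{t_r}R$ equals $\det(I-zA)$ for a positive definite $A$ with the required multiplicities. Each $H_{t_i}=\phi_i(\vartheta)R$ has only real roots, so $F\subset\Ad(A)$. By the first part there is no other nonzero admissible value.
\end{proof}

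\begin{example}
We have $L_1L_{1/2}(1-z)^4=(1-z)^2(1-10z+15z^2)$. Therefore
\[
\Ad\big(\diag(1,\,1,\,5-\sqrt{10},\,5+\sqrt{10})\big)=\{0,\tfrac13,\tfrac12\}.
\]
The diagonal factors are $\frac32\diag(1,1,1,5)$ for $\alpha=\frac13$ and $\diag(2,2,2,6)$ for $\alpha=\frac12$. This is a counterexample to Lemma 3.12 and Theorem 3.13 of \cite{SR}. \hfill$\lozenge$
\end{example}

\section{A construction for producing a prescribed set of angles}\label{secmain}

The construction uses blocks of the form
\[
B(u_1,\ldots,u_{m-1})=(u_1+\vartheta)\cdots(u_{m-1}+\vartheta)(1-z)^m,\qquad u_i\in\Omega_m .
\]
Such products appear in the Rodrigues formula for the Jacobi--Pi\~neiro polynomials \cite{VAC}. Each block has degree $m$ and a simple root at $1$. For $m=1$ it is $1-z$.

\begin{lemma}\label{block}
For $Q=B(u_1,\ldots,u_{m-1})$ we have $T_{Q,1}(a)=\prod_i(a-u_i)$. The quadratic block $B(u)$ has the second root $u/(u+2)>0$, with test polynomial $a+2+u$.
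\end{lemma}
\begin{proof}
Let $\phi(x)=\prod_i(u_i+x)$. The coefficients of $Q$ are $(-1)^j\binom mj\phi(j)$, and comparing residues gives
\[
\sum_{j=0}^m(-1)^j\binom mj\frac{\phi(j)}{a+j}=\frac{m!\,\phi(-a)}{a(a+1)\cdots(a+m)}.
\]
So the monic polynomial $T_{Q,1}$ is proportional to $\phi(-a)$. Next, $B(u)=(1-z)(u-(u+2)z)$, and its two test polynomials add up to $2(a+1)$ by \eqref{W} and \eqref{sum}.
\end{proof}

\begin{example}
Since $B(1,2)=2(1-z)(1-8z+10z^2)$, the matrix $\diag(1,4-\sqrt6,4+\sqrt6)$ has the test polynomial $(a-1)(a-2)$. So no $\alpha\in(\frac13,\frac12)$ is admissible. Both endpoints are admissible, because $H_1=(1-z)^2(1-\frac52z)$ and $H_{1/2}=(1-z)^2(1-4z)$. \hfill$\lozenge$
\end{example}

The root $1$ of a block lets us exclude an interval of our choice. The difficulty is that the other roots impose conditions too, for both signs of $a$. For suitable quintic blocks these conditions are confined to a bounded range.

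\begin{lemma}\label{quintic}
There is an absolute constant $\eta\in(0,\frac1{10})$ with the following property. Suppose that
\[
N\ge1/\eta,\qquad|u_1-N|,\ |u_2-N|,\ |u_3+N|,\ |u_4+N|\le\eta N .
\]
Then $Q=B(u_1,u_2,u_3,u_4)$ has five simple positive roots, and for each root $\zeta\ne1$ all real zeros of $T_{Q,\zeta}$ lie in $(-N,N)$.
\end{lemma}
\begin{proof}
Put $h=1/N$, $z=1+hx$, $\beta_i=hu_i$ and $\mathcal D=(1+hx)\frac d{dx}$. Then $\vartheta=N\mathcal D$ and $Q=-hy$, where $y=\prod_i(\beta_i+\mathcal D)x^5$. Also $L_t=1+\tau\mathcal D$ with $\tau=N/a$. By \eqref{W}, the assertion on the test polynomials follows if
\begin{equation}\label{goal}
\big((1+\tau\mathcal D)^{-1}y\big)'(x)\ne0\quad\text{for }|\tau|\le1\text{ and every nonzero root $x$ of $y$}.
\end{equation}
Here the operators act on polynomials of degree at most five, and they depend continuously on $h$, also at $h=0$. For $h=0$ and $\beta=(1,1,-1,-1)$ we get $y=x^5-40x^3+120x$. Its roots are real and simple, namely $0$ and the solutions of $x^2=20\pm\sqrt{280}$. For nearby $(h,\beta)$ the roots stay real and simple, $0$ remains a root, and $1+hx>0$ at every root. By continuity and the compactness of $[-1,1]$, it is enough to prove \eqref{goal} at this one value of $(h,\beta)$.

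There the expression in \eqref{goal} is $y'-\tau y''+\tau^2y'''-\tau^3y^{(4)}+\tau^4y^{(5)}$. Using $x^4=40x^2-120$, it equals $20f(\tau)$, where
\[
f(\tau)=4(x^2-6)-x(x^2-12)\tau+3(x^2-4)\tau^2-6x\tau^3+6\tau^4 .
\]
By the symmetry $(x,\tau)\mapsto(-x,-\tau)$ we may take $x>0$. At the two positive roots the coefficients of $f$ are, with errors below $0.01$,
\[
(-10.93,\ 15.78,\ -2.20,\ -10.84,\ 6)\quad\text{and}\quad(122.93,\ -149.90,\ 98.20,\ -36.36,\ 6).
\]
So on $[-1,1]$ the polynomial $f$ differs by less than $1$ from, respectively,
\[
f_1=-11+16\tau-2\tau^2-11\tau^3+6\tau^4\quad\text{and}\quad f_2=123-150\tau+98\tau^2-36\tau^3+6\tau^4 .
\]
On $[-1,0]$ we have $f_1\le-5$. On $[0,1]$ we have $f_1\le-11+16\tau-7\tau^3\le-11+\frac{32}3\sqrt{16/21}<-1$. Finally, $f_2\ge123-150\tau+62\tau^2\ge35$ on $[-1,1]$. Hence $f$ has no zero in $[-1,1]$.
\end{proof}

We join the blocks by placing their roots on widely separated scales. This device is known from the study of Descartes' rule of signs \cite{FKS}. Here its effect is to translate the test polynomials.

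\begin{lemma}\label{glue}
Let $Q_0,\ldots,Q_p$ have only simple positive roots. Put $m_l=\deg Q_l$, $\nu_l=\sum_{i<l}m_i$ and $n=\sum_lm_l$. For small $\delta>0$ the polynomial $P_\delta(z)=\prod_lQ_l(\delta^lz)$ has $n$ simple positive roots $\delta^{-l}\zeta$, where $Q_l(\zeta)=0$. The test polynomial of the root $\delta^{-l}\zeta$ extends across $\delta=0$ as a smooth function of $\delta$ and of the coefficients of the $Q_i$. Its value at $\delta=0$ is
\begin{equation}\label{limit}
T_{Q_l,\zeta}(a+\nu_l)\prod_{j=0}^{\nu_l-1}(a+j)\prod_{j=\nu_l+m_l+1}^{n}(a+j).
\end{equation}
\end{lemma}
\begin{proof}
The polynomial $P_\delta(\delta^{-l}z)$ is a nonzero constant multiple of
\[
Q_l(z)\prod_{i<l}\ \prod_{Q_i(\xi)=0}(z-\delta^{l-i}\xi)\ \prod_{i>l}Q_i(\delta^{i-l}z).
\]
So we may use this polynomial and its root $\zeta$ in \eqref{T}, keeping $n$ fixed. Simple roots depend smoothly on the coefficients. At $\delta=0$ the polynomial is a nonzero multiple of $z^{\nu_l}Q_l(z)$, of which $\zeta$ is still a simple root. This proves smoothness. The right side of \eqref{T} for $z^{\nu_l}Q_l$ is the right side for $Q_l$ with $a+\nu_l$ in place of $a$, which gives \eqref{limit}.
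\end{proof}

We can now prescribe the acute and the obtuse angles at the same time, the latter through $A^{-1}$.

\begin{theorem}\label{main}
Let $K,K'\subset[0,1)$. There is a positive definite matrix $A$, of some order $n\ge2$, with $\Ad^+(A)=K$ and $\Ad^+(A^{-1})=K'$ if and only if one of the following holds.
\begin{enumerate}
\item[(i)] Both sets are finite and contain $0$.
\item[(ii)] Both sets are finite unions of compact intervals and points, and both contain $[0,\varepsilon]$ for some $\varepsilon>0$.
\end{enumerate}
In case (i) the least possible order is $|K|+|K'|$. In case (ii) the eigenvalues of $A$ are distinct, and one can take $n\le C(k+1/\varepsilon)$, where $k$ is the total number of components of the two sets and $C$ is an absolute constant.
\end{theorem}
\begin{proof}
If $A$ has a repeated eigenvalue, then (i) holds by Theorem \ref{mult}. If not, then by Lemma \ref{test} the admissible $t$ are the solutions of the polynomial inequalities $t^{n-1}T_{P,\zeta}(1/t)\ge0$, whose left sides equal $1$ at $t=0$. Together with \eqref{trace}, and the same facts for $A^{-1}$, this gives (ii).

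In case (i), Lemma \ref{dual} shows that we have to prescribe $|K|+|K'|-2$ nonzero admissible values. By Theorem \ref{mult} this needs $n\ge|K|+|K'|$, and equality is attained with one double eigenvalue. It remains to construct $A$ in case (ii).

\smallskip
\emph{Step 1: the target set.} In the coordinate $a$, the set $K\setminus\{0\}$ is a half-line $[b,\infty)$, $b>0$, from which finitely many disjoint bounded open intervals are removed. The same holds for $K'\setminus\{0\}$, with some $b'>0$. All endpoints are at most $M=1/\varepsilon$. Let $g=k-2$ be the total number of removed intervals, and put
\[
N=\lceil(M+5g+2)/\eta\rceil,\qquad n=2N+5g+4 .
\]
Then $n\le C(k+1/\varepsilon)$. We reflect the data of $K'$ by $a\mapsto-n-a$. By Lemma \ref{dual}, we want the set of admissible $a$ to be
\[
\Gamma=(-\infty,-n-b']\cup[b,\infty)
\]
with $g$ given open intervals removed. We call these intervals the gaps. Each gap has both endpoints in $[b,M]$ or both in $[-n-M,-n-b']$.

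\smallskip
\emph{Step 2: the blocks.} In Lemma \ref{glue} we take, in this order, one quadratic block, $N$ linear blocks, $g$ quintic blocks, $N$ linear blocks and one quadratic block. We specify the $l$th block by its \emph{marks} $v_1,\ldots,v_{m_l-1}$, setting
\[
Q_l=B(v_1+\nu_l,\ldots,v_{m_l-1}+\nu_l),\qquad\text{so that}\qquad T_{Q_l,1}(a+\nu_l)=\prod_i(a-v_i).
\]
The first block has the mark $b$, and the last has the mark $-n-b'$. Each gap $(v,v')$ gets one quintic block. Its marks are $v,v',-n,-n$ if $v>0$, and $0,0,v,v'$ if $v<0$.

By Lemma \ref{block}, the second roots of the quadratic blocks contribute to \eqref{limit} the zeros $-2-b$ and $-n+2+b'$. Both lie in $(-n,0)$. For a quintic block we have $N\le\nu_l\le N+5g+2$ and $N\le n-\nu_l\le N+5g+2$. So its parameters satisfy Lemma \ref{quintic}, and $|a+\nu_l|\ge N$ for all $a\in\Omega_n$.

Thus all blocks have simple positive roots, and the zeros in $\Omega_n$ of the limit polynomials \eqref{limit} are as follows. For $\zeta\ne1$ there are none. For $\zeta=1$ they are those marks of the block that lie in $\Gamma$, and these zeros are simple.

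\smallskip
\emph{Step 3: exact endpoints.} List the $2g+2$ marks in $\Gamma$ as a vector $v^0$, with separate coordinates for equal marks of different blocks. Replace $v^0$ by a nearby vector $v$. Let $T_i(a;v,\delta)$ be the test polynomial of $P_\delta$ that comes from the root $1$ of the block containing the $i$th mark. Consider the system
\begin{equation}\label{system}
T_i(v_i^0;v,\delta)=0,\qquad i=1,\ldots,2g+2 .
\end{equation}
By Lemma \ref{glue} it is smooth near $(v^0,0)$. At $\delta=0$ its $i$th left side is $v_i^0-v_i$ times a factor that is nonzero at $v=v^0$. So its Jacobian with respect to $v$ at $(v^0,0)$ is diagonal and nonsingular. The implicit function theorem gives a solution $v(\delta)$ with $v(\delta)\to v^0$ as $\delta\to0$. We use these marks. For small $\delta>0$, let $A$ be the diagonal matrix of the reciprocals of the roots of $P_\delta$.

\smallskip
\emph{Step 4: the signs.} As $\delta\to0$, the test polynomials of $P_\delta$ converge to the limit polynomials of Step 2. All are monic of degree $n-1$, so their complex zeros converge too. The limiting zeros outside the closed set $\Gamma$ have positive distance from it. The limiting zeros in $\Gamma$ are simple, and by \eqref{system} they do not move. Hence, for small $\delta$, each test polynomial has the same zeros in $\Gamma$ as its limit, all simple.

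For each test polynomial $T$ we have $a^{n-1}T(a)>0$ when $|a|$ is large. It follows that, on $\Gamma$, the inequality of Lemma \ref{test} for the root $1$ of a quintic block fails exactly on the gap of that block. All the other inequalities hold throughout $\Gamma$.

Finally, the limit polynomials for the root $1$ of the two quadratic blocks are
\[
(a-b)\prod_{j=3}^n(a+j)\qquad\text{and}\qquad(a+n+b')\prod_{j=0}^{n-3}(a+j).
\]
So for small $\delta$ the first of the corresponding test polynomials has $b$ as its only zero in $[0,\infty)$. The second has $-n-b'$ as its only zero in $(-\infty,-n]$. Their inequalities therefore fail on $(0,b)$ and on $(-n-b',-n)$, respectively. These two intervals make up $\Omega_n\setminus\Gamma$, so the admissible set is the required one.
\end{proof}

The order in case (ii) is linear in $k$ and $1/\varepsilon$. Growth like a power of each of these quantities is unavoidable.

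\begin{proposition}\label{order}
Let $A$ be positive definite of order $n\ge2$. Then $\Ad(A)$ has at most $\binom n2$ components. If $\Ad^+(A)=[0,\varepsilon]\cup[2\varepsilon,\frac12]$ with $0<\varepsilon<\frac14$, then $n>\frac12\varepsilon^{-1/5}$.
\end{proposition}
\begin{proof}
By Theorem \ref{mult} we may assume that the eigenvalues are distinct. Put $f_\zeta(t)=t^{n-1}T_{P,\zeta}(1/t)$. By Lemma \ref{dual}, applied to $A$ and $A^{-1}$, the admissible $t$ form a compact subset of $(-\frac1n,\infty)$. Each endpoint of a component is a root of $\prod_\zeta f_\zeta$. An isolated point is a multiple root, since next to an admissible simple root one side is admissible. The product is nonzero and has degree at most $n(n-1)$, which proves the first claim.

For the second, suppose that $32n^5\varepsilon\le1$. All $t\in[4\varepsilon,1]$ are admissible. By \eqref{sum} we have $\sum_\zeta f_\zeta=n\prod_{j=1}^{n-1}(1+jt)$, so $0\le f_\zeta\le2n$ on $[4\varepsilon,n^{-2}]$. Let $M$ be the maximum of $|f_\zeta|$ on $[0,n^{-2}]$. Markov's inequality \cite{BE} states that $\max|f'|\le(2d^2/\ell)\max|f|$ for a polynomial of degree $d$ on an interval of length $\ell$. Here it gives $|f_\zeta'|\le2n^4M$. Thus $M\le2n+8\varepsilon n^4M$, and so $M\le4n$. Since $f_\zeta(0)=1$, we get $f_\zeta\ge1-32n^5\varepsilon\ge0$ on $[0,4\varepsilon]$. Then all of $[0,\frac12]$ lies in $\Ad(A)$, a contradiction.
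\end{proof}

\section{Trace class operators}\label{secop}

Let $A$ be an injective positive trace class operator on a real separable Hilbert space of infinite dimension. We define $\Ad^+(A)$ as the set of $\alpha\in[0,1)$ for which
\begin{equation}\label{series}
A=\sum_{i=1}^\infty d_i\langle\,\cdot\,,s_i\rangle s_i,\qquad\sum_i|d_i|<\infty,\quad\|s_i\|=1,\quad\langle s_i,s_j\rangle=\alpha\ \ (i\ne j).
\end{equation}
Let $\ell^1_+$ be the space of summable nonnegative sequences, and put $P_\lambda(z)=\prod_i(1-\lambda_iz)$ for $\lambda\in\ell^1_+$. We use two classical facts. The Fredholm determinant is continuous in the trace norm and is the product over the eigenvalues \cite[Chapter 3]{Simon}. Also, by Laguerre's theorem \cite[Chapter VIII]{Levin}, the closure under locally uniform convergence in $\mathbb C$ of the polynomials $P_\mu$, with $\mu\in\ell^1_+$ finitely supported, is
\[
\mathcal L=\{e^{-\gamma z}P_\mu(z):\ \gamma\ge0,\ \mu\in\ell^1_+\}.
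\]

\begin{theorem}\label{operator}
A set $K\subset[0,1)$ equals $\Ad^+(A)$ for some such operator $A$ if and only if $K$ is compact and contains $0$.
\end{theorem}
\begin{proof}
For $t\ge0$ define $H_{\lambda,t}$ by the series \eqref{H} with $P=P_\lambda$. The coefficients $p_j$ are continuous in $\lambda$, and $|p_j|\le\|\lambda\|_1^j/j!$. So $H_{\lambda,t}$ depends continuously on $(\lambda,t)$, and
\[
Z=\{(\lambda,\alpha):H_{\lambda,t}\in\mathcal L\}
\]
is closed in $\ell^1_+\times[0,1)$. Write $Z_\lambda=\{\alpha:(\lambda,\alpha)\in Z\}$.

We first show that $\Ad^+(A)=Z_\lambda$ when the nonzero terms of $\lambda$ are the eigenvalues of $A$. If \eqref{series} holds, we apply \eqref{det} to the partial sums and obtain $H_{\lambda,t}=\prod_i(1-(1-\alpha)d_iz)$. Since $H_{\lambda,t}(-x)\ge1$ for $x\ge0$, all $d_i\ge0$, and $\alpha\in Z_\lambda$.

Conversely, let $H_{\lambda,t}=e^{-\gamma z}P_\mu$. As $x\to\infty$ we have $e^{\gamma x}\le H_{\lambda,t}(-x)\le P_\lambda(-x)=e^{o(x)}$, so $\gamma=0$. Since $P_\lambda$ is not a polynomial, infinitely many $\mu_i$ are positive, and we discard the others. Take orthonormal vectors $e_0,e_1,\ldots$, and put $s_i=\sqrt\alpha\,e_0+\sqrt{1-\alpha}\,e_i$ and $d_i=\mu_i/(1-\alpha)$. The series in \eqref{series} then defines an injective positive operator on the closed span of the $s_i$. Its Fredholm determinant is $L_tP_\mu=P_\lambda$, so it is orthogonally equivalent to $A$. Hence $\alpha\in\Ad^+(A)$.

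It follows that $\Ad^+(A)$ is closed in $[0,1)$ and contains $0$. The proof of \eqref{trace} still applies, so the set is compact.

Now let $K\ni0$ be compact. The set $E=\{(1-\alpha)/\alpha:\alpha\in K\setminus\{0\}\}$ lies in $(0,\infty)$ and is closed in $\mathbb R$. Let $Y$ consist of the finitely supported $\lambda\ne0$ in $\ell^1_+$ whose nonzero terms are distinct and for which all test polynomials of $P_\lambda$ are strictly positive on $E$. It contains $(1,0,0,\ldots)$. Its closure $X$ is a complete metric space. By Lemma \ref{test} and the closedness of $Z$, we have $K\subset Z_\lambda$ for every $\lambda\in X$.

Strict positivity on $E$ is an open condition on monic polynomials of a given degree. So Lemma \ref{glue}, with $Q_0=P_\lambda$ and $Q_1=1-z$, shows that we can append a sufficiently small positive term to any $\lambda\in Y$ and stay in $Y$. Hence, for each $m$, the sequences with at least $m$ nonzero terms form a dense open subset of $X$.

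Let $J\subset(0,1)\setminus K$ be a compact interval. The set $X_J=\{\lambda\in X:Z_\lambda\cap J=\emptyset\}$ is open, because $Z$ is closed and $J$ is compact. We claim that it is dense. Choose $0<b<c$ so that $(b,c)$ contains the image of $J$ in the coordinate $a$ and $[b,c]$ is disjoint from $E$. By the previous paragraph it suffices to approximate those $\lambda\in Y$ that have $N\ge(c+1)/\eta$ nonzero terms. Apply Lemma \ref{glue} with $Q_0=P_\lambda$ and $Q_1=B(b+N,c+N,-N,-N)$. By Lemma \ref{quintic}, $T_{Q_1,\zeta}(a+N)>0$ for $a>0$ and $\zeta\ne1$, while
\[
T_{Q_1,1}(a+N)=(a-b)(a-c)(a+2N)^2 .
\]
So for small $\delta$ all test polynomials of $P_\delta$ are positive on $E$, and one of them is negative on the image of $J$. The corresponding sequence is $\lambda$ with five terms of size $O(\delta)$ appended. It lies in $Y$, and by Lemma \ref{test} it lies in $X_J$. This proves the claim.

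Countably many intervals $J$ cover $(0,1)\setminus K$. By Baire's theorem some $\lambda\in X$ lies in all the corresponding $X_J$ and has infinitely many nonzero terms. The diagonal operator formed from these terms has $\Ad^+(A)=Z_\lambda=K$.
\end{proof}

\section{Conclusion}

We have classified the sets of nonnegative cosines in the equiangular Schur form, for positive definite matrices of unrestricted order and for injective positive trace class operators. We have also found the exact guaranteed interval in terms of eigenvalue ratios, and the exact maximum number of angles for nonsingular matrices with a repeated eigenvalue. We have not classified the sets that occur in a fixed order $n$. For positive definite matrices, Theorem \ref{mult} and Proposition \ref{order} place the largest number of components of $\Ad(A)$ between $n-1$ and $\binom n2$, and its exact value is left open.

\end{document}
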